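# Uniform Approximate Minimization of Weighted Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well can a small weighted tree automaton approximate a weighted tree language $f$ on all trees at once? Balle and Rabusseau showed that truncating an $n$-state singular value tree automaton to $k$ states changes the value of a tree $t$ by at most $n^{P|t|}\mathfrak s_{k+1}$. Here $P$ is the largest arity and $\mathfrak s_{k+1}$ is the first discarded Hankel singular value. We show that a different automaton, with $O(k/\varepsilon^2+k\log k/\varepsilon)$ states, has error at most $(1/\sqrt2+\varepsilon)\mathfrak s_{k+1}$ on every tree. A simpler version has $3k$ states and error $O(\log 2k)\,\mathfrak s_{k+1}$. These bounds are independent of $n$, of the alphabet and of the tree, and both automata can be computed from the canonical form with polynomially many arithmetic operations. We then show that the constant $1/\sqrt2$ is optimal: no number of states depending only on $k$ gives a smaller one.

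## 1 Introduction

Weighted tree automata (WTA) assign real numbers to trees, and they include weighted string automata and weighted context-free grammars as special cases. The number of states needed to compute a function $f$ exactly is the rank of its Hankel matrix [5]. *Approximate minimization* asks for a quantitative form of this fact. If the singular value $\mathfrak s_{k+1}$ of the Hankel matrix is small, is $f$ close to a function computed with about $k$ states? The difficulty is that the best rank-$k$ approximation of a Hankel matrix is usually not Hankel.

For strings over one letter, the theory of Adamyan, Arov and Krein [1] gives a $k$-state automaton with error at most $\mathfrak s_{k+1}$ on every string [2]. The obstacles to using this theory over larger alphabets are discussed in [11]. For arbitrary strings, Balle, Panangaden and Precup [3] truncate a canonical form and bound the $\ell^2$ error by $(\sum_{i>k}\mathfrak s_i^2)^{1/2}$. This can be as large as $\sqrt{n-k}\,\mathfrak s_{k+1}$, where $n$ is the original number of states. The classical bounds for balanced truncation in control theory [8, 9, 13] also involve the whole tail of the spectrum.

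For trees, Rabusseau, Balle and Cohen [15] and Balle and Rabusseau [4] introduced the *singular value tree automaton* (SVTA). By [4, Theorem 22], its truncation to $k$ states computes a function $\hat f$ with

$$|f(t)-\hat f(t)|\le n^{P|t|}\,\mathfrak s_{k+1},$$

where $P$ is the largest arity. They conjectured that the $\ell^2$ bound for strings also holds for trees. That bound still depends on every discarded singular value.

Related results are known for tensor networks, where the shape of the tree is fixed and each edge has its own state space [6, 10]. In particular, Cedillo Vayson de Pradenne and Cotler [7] recently compressed such networks with an error independent of their size. On a chain, their Theorem 2.4 gives entrywise error $\|f\|_2/\sqrt{K+1}$ with $K$ states per edge. A WTA must use a single state space for all shapes and sizes, and we seek an error of order $\mathfrak s_{k+1}$, which can be arbitrarily small compared with $\|f\|_2$.

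Section 2 fixes notation. Our contributions are the following.

- *We analyze truncation at a chosen set of nodes* in Section 3. One consequence is that, on strings over any alphabet, ordinary truncation to $k$ states has error at most $(\frac32\ln k+8)\mathfrak s_{k+1}$.

- *We replace the factor $n^{P|t|}$ by an absolute constant* in Section 4, at the price of additional states. For every $m\ge4k$ we construct a WTA $B$ with at most $k+2m$ states such that
$$\sup_t|f(t)-f_B(t)|\le\Big(\frac1{\sqrt2}+11\sqrt{\frac km}+\frac{4k\ln k}{m}\Big)\mathfrak s_{k+1}.$$
With $3k$ states we obtain a factor $O(\log 2k)$. The additional states store the trees and contexts of large leverage exactly.

- *We prove that $1/\sqrt2$ is the best possible constant* in Section 5. An example there also shows that these guarantees cannot be obtained by keeping more singular values in an ordinary truncation.

Selecting columns by their leverage scores is a standard tool for matrices; see [12]. Here it ensures that errors from different branches of a tree decay geometrically. Section 6 lists what remains open.

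## 2 Background and Preliminaries

### 2.1 Trees and Weighted Tree Automata

Fix a finite ranked alphabet, and let $\mathfrak T$ and $\mathfrak C$ be its sets of trees and contexts. A context has one leaf labeled $*$, and $c[t]$ denotes substitution at that leaf. The *drop* of $c$ is the distance from its root to $*$.

A context $a=g(t_1,\dots,t_{i-1},*,t_{i+1},\dots,t_p)$ of drop one is called *elementary*, and the $t_j$ are its *side trees*. Every context of drop $q$ factors uniquely as $a_1[a_2[\cdots a_q]]$ with the $a_j$ elementary. Its side trees are those of its factors. Its *prefixes* are $*$ and the contexts $a_1[\cdots a_j]$ for $j\le q$.

A node $v$ of a tree $t$ determines a factorization $t=c_v[t_v]$. The *level* of $v$ is the drop of $c_v$. Two nodes are *incomparable* if neither is an ancestor of the other.

A WTA $A$ with $n$ states consists of an $n$-dimensional real space $W$, a $p$-linear map $\mathcal A^g:W^p\to W$ for each symbol $g$ of arity $p$, and a linear form on $W$. For $p=0$, the map $\mathcal A^g$ is a vector. The state of a tree is defined by

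$$\omega(g(t_1,\dots,t_p))=\mathcal A^g(\omega(t_1),\dots,\omega(t_p)),$$

and $f_A(t)$ is the value of the linear form at $\omega(t)$. Strings are the case where all arities are at most one. We write $\|f\|_\infty=\sup_t|f(t)|$.

### 2.2 Hankel Operators and SVTA

Let $e_t$ and $e_c$ be the standard basis vectors of $\ell^2(\mathfrak T)$ and $\ell^2(\mathfrak C)$. The Hankel matrix of $f:\mathfrak T\to\mathbb R$ is $H(c,t)=f(c[t])$. Throughout, we assume that it defines a compact operator $\ell^2(\mathfrak T)\to\ell^2(\mathfrak C)$. This holds whenever $f$ has an SVTA. It also holds whenever $\sum_t|t|f(t)^2<\infty$, where $|t|$ is the number of nodes, because this sum is the squared Hilbert–Schmidt norm of $H$. The rank of $H$ may be infinite.

Let $\mathfrak s_1\ge\mathfrak s_2\ge\cdots$ be the singular values of $H$. Fix $1\le k<\operatorname{rank}H$ and write $\mathfrak s=\mathfrak s_{k+1}$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the first $k$ right and left singular vectors, and put $\Gamma=H(I-\Pi)$. Then

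$$H\Pi=\Pi'H,\qquad \Gamma=(I-\Pi')\Gamma(I-\Pi),\qquad\|\Gamma\|=\mathfrak s. \tag{1}$$

The *leverage scores* $\|\Pi e_t\|^2$ and $\|\Pi'e_c\|^2$ satisfy

$$\sum_t\|\Pi e_t\|^2=\sum_c\|\Pi'e_c\|^2=k. \tag{2}$$

Suppose that $H=UDV^\top$ is a singular value decomposition of finite rank $n$. The SVTA of $f$ [4, Section 3.2] is the $n$-state WTA computing $f$ with $\omega(t)=\Omega e_t$, where $\Omega=D^{1/2}V^\top$. Its context vectors $\alpha(c)=D^{1/2}U^\top e_c$ satisfy $f(c[t])=\alpha(c)^\top\omega(t)$, and they can be computed from the transitions one elementary context at a time. The *truncation to $k$ states* sets the last $n-k$ coordinates to zero at every node.

## 3 Partial Truncations

In this section we bound the error caused by truncating at some of the nodes of a tree. We first treat one path and then a union of paths.

### 3.1 Definition

Extend each symbol multilinearly to $\ell^2(\mathfrak T)$ by

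$$g(y_1,\dots,y_p)=\sum_{t_1,\dots,t_p}y_1(t_1)\cdots y_p(t_p)\,e_{g(t_1,\dots,t_p)}.$$

This vector has norm $\prod_j\|y_j\|$. For $p=0$ it is $e_g$.

Let $X$ be a set of nodes of a tree $t$. At a node $v$ with label $g$ and children $w_1,\dots,w_p$, define

$$\tilde y_v=g(y_{w_1},\dots,y_{w_p}),\qquad y_v=\begin{cases}\Pi\tilde y_v&\text{if }v\in X,\\ \tilde y_v&\text{otherwise.}\end{cases}$$

The *partial truncation at $X$* is $f^X(t)=\langle e_*,Hy_{\rm root}\rangle$. All the vectors $y_v$ have norm at most one, and $\|y_v\|\le\|\tilde y_v\|=\prod_j\|y_{w_j}\|$.

Clearly $f^\emptyset(t)=f(t)$. If $f$ has an SVTA and $X$ contains every node, then $f^X(t)$ is the value $\hat f(t)$ of the truncation to $k$ states. Indeed, $\Omega g(y_1,\dots,y_p)=\mathcal A^g(\Omega y_1,\dots,\Omega y_p)$, and $\Omega\Pi y$ is $\Omega y$ with its last $n-k$ coordinates set to zero.

For an elementary context $a$, define isometries by $S_ae_t=e_{a[t]}$ and $R_ae_c=e_{c[a]}$. The Hankel property says that $HS_a=R_a^\top H$.

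More generally, fix a symbol $g$, a position $i$, and vectors $z_j$ of norm at most one for $j\ne i$. Let $\xi(a)=\prod_{j\ne i}z_j(t_j)$ when $a=g(t_1,\dots,t_{i-1},*,t_{i+1},\dots,t_p)$, and let $\xi(a)=0$ for all other $a$. We call the pair

$$S=\sum_a\xi(a)S_a,\qquad R=\sum_a\xi(a)R_a$$

a *step*. Thus $Sy=g(z_1,\dots,y,\dots,z_p)$. Each of $S$ and $R$ is $\|\xi\|=\prod_{j\ne i}\|z_j\|$ times an isometry, and

$$HS=R^\top H. \tag{3}$$

The *side vectors* of a node $w$ are the vectors $y_v$ at the roots of the side trees of $c_w$. They define a step for each edge between the root and $w$. By (1) and (3),

$$f^X(t)=\langle u_w,Hy_w\rangle, \tag{4}$$

where the vectors $u_w$ are computed downwards from $u_{\rm root}=e_*$. If $w$ has parent $v$ and their edge has step $(S,R)$, then $u_w=R\Pi'u_v$ when $v\in X$, and $u_w=Ru_v$ otherwise. The vector $u_w$ does not depend on which nodes of $t_w$ belong to $X$.

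### 3.2 Truncation along a Path

The first lemma shows that $N$ projections along one path cost only a factor $O(\log N)$. It uses two energy inequalities of the kind that underlie balanced truncation [8, 9, 13], applied while the projections are switched on gradually. Put

$$\lambda(N)=1+\tfrac12\ln(2N).$$

**Lemma 1.** *Let $N\ge1$, let $(S_j,R_j)$ be steps for $1\le j<N$, and let $\|y\|\le1$. Then*

$$\big\|H\big(S_1\cdots S_{N-1}y-\Pi S_1\Pi\cdots S_{N-1}\Pi y\big)\big\|\le\lambda(N)\,\mathfrak s.$$

*Proof.* Fix a unit vector $u\in\ell^2(\mathfrak C)$. For $0\le\theta\le1$, let $\Phi=\Pi+\theta(I-\Pi)$ and $\Phi'=\Pi'+\theta(I-\Pi')$, so that $H\Phi=\Phi'H$. Define

$$F(\theta)=\langle u,H\Phi S_1\Phi\cdots S_{N-1}\Phi y\rangle.$$

We must bound $|F(1)-F(0)|$. Put

$$u_1=u,\quad u_{j+1}=R_j\Phi'u_j,\qquad y_N=y,\quad y_j=S_j\Phi y_{j+1}.$$

Differentiating each of the $N$ factors $\Phi$ and using (3) gives $F'(\theta)=\sum_{j=1}^N\langle u_j,\Gamma y_j\rangle$. By (1),

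$$|F'(\theta)|\le\mathfrak s\sum_{j=1}^N\|(I-\Pi')u_j\|\,\|(I-\Pi)y_j\|.$$

We have $(1-\theta^2)\|(I-\Pi')u_j\|^2=\|u_j\|^2-\|\Phi'u_j\|^2$ and $\|u_{j+1}\|\le\|\Phi'u_j\|$. Summing over $j$ gives

$$\sum_j\|(I-\Pi')u_j\|^2\le\frac1{1-\theta^2}.$$

The same argument in the opposite direction gives this bound for $\sum_j\|(I-\Pi)y_j\|^2$. Both sums are also at most $N$. By Cauchy–Schwarz, $|F'(\theta)|\le\mathfrak s\min\{N,(1-\theta^2)^{-1}\}$. Hence

$$|F(1)-F(0)|\le\mathfrak s\Big(1+\int_0^{1-1/N}\frac{d\theta}{1-\theta^2}\Big)=\mathfrak s\Big(1+\tfrac12\ln(2N-1)\Big).\qquad\square$$

The second lemma will remove the dependence on the length of the path. It shows that a context vector becomes small after many projections.

**Lemma 2.** *Let $u\in\ell^2(\mathfrak C)$ have norm at most one and be supported on contexts of drop $q$. Given steps $(S_j,R_j)$, put $u_1=\Pi'u$ and $u_{j+1}=\Pi'R_ju_j$. Then $\|u_d\|^2\le(q+1)k/d$ for all $d\ge1$.*

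*Proof.* Let $J_i$ be the coordinate projection onto contexts of drop $i$. Every context other than $*$ is uniquely of the form $c[a]$ with $a$ elementary. Therefore every $x\in\ell^2(\mathfrak C)$ satisfies

$$\|x\|^2=\|J_0x\|^2+\sum_a\|R_a^\top x\|^2,\qquad\|J_{i+1}x\|^2=\sum_a\|J_iR_a^\top x\|^2. \tag{5}$$

Fix a unit vector $w$ in the range of $\Pi'$. Every context other than $*$ is also uniquely of the form $a[c]$, so we may define

$$w_*=w,\qquad w_{a[c]}=\Pi'R_a^\top w_c,\qquad r_{a[c]}=(I-\Pi')R_a^\top w_c.$$

Put $\sigma_i^2=\sum_c\|J_iw_c\|^2$ and $\rho_i^2=\sum_{c\ne*}\|J_ir_c\|^2$. The first identity in (5) gives

$$\|w_c\|^2=\|J_0w_c\|^2+\sum_a\big(\|w_{a[c]}\|^2+\|r_{a[c]}\|^2\big).$$

Summing over $c$ in order of increasing drop and telescoping, we get $\sigma_0^2+\sum_i\rho_i^2\le1$.

The second identity gives $\sigma_{i+1}^2=\sum_{c\ne*}\|J_i(w_c+r_c)\|^2$, and so $\sigma_{i+1}\le\sigma_i+\rho_i$. It follows that

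$$\sigma_q\le\sigma_0+\rho_0+\dots+\rho_{q-1}\le\sqrt{q+1}.$$

Now write $R_j=\sum_a\xi_j(a)R_a$ with $\|\xi_j\|\le1$. Then

$$\langle w,u_{j+1}\rangle=\sum_{a_1,\dots,a_j}\xi_1(a_1)\cdots\xi_j(a_j)\,\langle w_{a_1[\cdots a_j]},u\rangle.$$

By Cauchy–Schwarz, the square of this number is at most the sum of $\|J_qw_c\|^2$ over contexts $c$ of drop $j$. Thus $\sum_{j\ge1}\langle w,u_j\rangle^2\le\sigma_q^2\le q+1$.

Summing over an orthonormal basis of the range of $\Pi'$ gives $\sum_j\|u_j\|^2\le(q+1)k$. The claim follows because $\|u_j\|$ is nonincreasing. $\square$

### 3.3 Truncation along Several Paths

We now combine the two lemmas in the following setting. Let $E=\{v_1,\dots,v_\ell\}$ be a nonempty set of pairwise incomparable nodes of $t$, listed from left to right. Suppose that each has level at least $q$ and satisfies $\|\Pi e_{t_{v_i}}\|\le\gamma$, where $\gamma\le1$.

Let $X$ consist of $E$ and all ancestors of nodes in $E$ that have level at least $q$. Put

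$$X_d=E\cup\{v\in X:\operatorname{level}(v)<q+d\}.$$

Thus $X_0=E$, and $X_d=X$ for large $d$.

If $\ell=1$, let $\mu=\|\Pi'e_{c_r}\|$, where $r$ is the node of $X$ at level $q$. If $\ell\ge2$, let $\mu=1$. Finally, put $\mu_0=1$ and $\mu_d=\min\{\mu,\sqrt{(q+1)k/d}\}$ for $d\ge1$.

**Proposition 3.** *For all integers $0\le d<d'$ and $K\ge1$, the following hold:*

(i) $\;|f(t)-f^{X_0}(t)-\Gamma(c_{v_1},t_{v_1})|\le\mathfrak s\sum_{i=1}^{\ell-1}\gamma^i$,

(ii) $\;|f^{X_d}(t)-f^{X_{d'}}(t)|\le\ell\gamma^\ell\mu_d\,\lambda(d'-d)\,\mathfrak s$,

(iii) $\;|f^{X_K}(t)-f^X(t)|\le\ell\gamma^\ell\sqrt{(q+1)k/K}\,(\ln K+5.5)\,\mathfrak s$.

*Proof.* (i) Add $v_1,\dots,v_\ell$ to the empty set in this order. By (4), adding $v_i$ subtracts $\langle u_{v_i},\Gamma e_{t_{v_i}}\rangle$ from the value. For $i=1$ we have $u_{v_1}=e_{c_{v_1}}$. In general, $\|u_{v_i}\|$ is the product of the norms of the side vectors of $v_i$. The nodes $v_1,\dots,v_{i-1}$ lie in the side trees and have already been projected, so this product is at most $\gamma^{i-1}$.

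(ii) Assign each node of $X_{d'}\setminus X_d$ to the leftmost node of $E$ below it. The nodes assigned to a given $v_i$ are consecutive on the path from the root to $v_i$, and there are at most $d'-d$ of them. Add these at most $\ell$ segments to $X_d$ one at a time.

Consider the addition of a segment $w_1,\dots,w_N$, listed downwards. It changes neither $u=u_{w_1}$, nor $y=\tilde y_{w_N}$, nor the side vectors of $w_N$. By (4), it subtracts

$$\big\langle u,\,H(S_1\cdots S_{N-1}y-\Pi S_1\Pi\cdots S_{N-1}\Pi y)\big\rangle \tag{6}$$

from the value, where the $S_j$ are the steps along the segment.

Expression (6) is multilinear in $y$ and the side vectors of $w_N$. Every node of $E$ has already been projected, and lies either strictly below $w_N$ or in a side tree of $c_{w_N}$. The product of the norms of these vectors is therefore at most $\gamma^\ell$. If one of them is zero, then so is (6). Otherwise, normalize them all and take out this factor.

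After normalization, $\|u\|\le1$. Suppose that $d\ge1$. No ancestor of $w_1$ at a level less than $q$ is projected, so the context vector reaching level $q$ is supported on contexts of drop $q$. The ancestors at levels $q,\dots,q+d-1$ are all projected, and all later operations are contractions. Lemma 2 gives $\|u\|\le\sqrt{(q+1)k/d}$. If $\ell=1$, the vector reaching level $q$ is $e_{c_r}$, which also gives $\|u\|\le\mu$.

Thus $\|u\|\le\mu_d$ in every case. By Lemma 1, the absolute value of (6) is at most $\gamma^\ell\mu_d\lambda(d'-d)\mathfrak s$. Summing over the segments proves (ii).

(iii) Apply (ii) with $d=4^iK$ and $d'=4^{i+1}K$ for each $i\ge0$, and use

$$\sum_{i\ge0}2^{-i}\lambda(4^{i+1}K)=\ln K+2+5\ln2\le\ln K+5.5.\qquad\square$$

Put $L_k=\frac32\ln k+8$.

**Corollary 4.** *If $q=0$, then $|f(t)-f^X(t)|\le L_k\,\mathfrak s\sum_{i=0}^{\ell-1}\gamma^i$. In particular, the truncation of an SVTA to $k$ states has error at most $\ell L_k\mathfrak s_{k+1}$ on a tree with $\ell$ leaves, and at most $L_k\mathfrak s_{k+1}$ on a string.*

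*Proof.* Combine (i), (ii) with $(d,d')=(0,k)$, and (iii) with $K=k$. Use $|\Gamma(c_{v_1},t_{v_1})|\le\mathfrak s$, the inequality $\ell\gamma^\ell\le\sum_{i<\ell}\gamma^i$, and $\lambda(k)\le\frac12\ln k+1.35$. For the second assertion, let $E$ be the set of leaves and take $\gamma=1$. $\square$

## 4 Uniform Approximation of Weighted Tree Automata

When $\gamma<1$, the bounds of Section 3.3 stay bounded as the number of paths grows. This suggests computing exactly on each branch until the leverage falls below a threshold, and only then starting to project. The following theorem, our main result, shows that a small automaton can do this.

**Theorem 5.** *Let $f:\mathfrak T\to\mathbb R$ have a compact Hankel operator $H$, let $1\le k<\operatorname{rank}H$, and let $m>k$ be an integer.*

*(a) There is a WTA $B_0$ with at most $k+m$ states such that*

$$\|f-f_{B_0}\|_\infty\le\frac{\frac32\ln k+8}{1-\sqrt{k/m}}\;\mathfrak s_{k+1}.$$

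*(b) If $m\ge4k$, there is a WTA $B$ with at most $k+2m$ states such that*

$$\|f-f_B\|_\infty\le\Big(\frac1{\sqrt2}+11\sqrt{\frac km}+\frac{4k\ln k}{m}\Big)\mathfrak s_{k+1}.$$

Taking $m=2k$ in (a) gives error $O(\log2k)\,\mathfrak s_{k+1}$ with $3k$ states. For $0<\varepsilon\le1$, part (b) gives error $(1/\sqrt2+\varepsilon)\mathfrak s_{k+1}$ with $O(k/\varepsilon^2+k\log k/\varepsilon)$ states.

For example, suppose that $\mathfrak s_i\le i^{-\beta}$ for some $\beta>0$. With a budget of $\hat n$ states, the theorem gives uniform error $O(\hat n^{-\beta}(\log\hat n)^{\min\{\beta,1\}})$. A bound by the $\ell^2$ tail would give $O(\hat n^{1/2-\beta})$ when $\beta>1/2$, and no rate independent of $n$ otherwise.

We construct the automata in Section 4.1 and prove the theorem in Section 4.2.

### 4.1 Construction

Put $\gamma=\sqrt{k/m}$ and define two sets.

- $T$ is the set of trees $t$ such that every subtree $\tau$ of $t$, including $t$, satisfies $\|\Pi e_\tau\|>\gamma$.
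- $C$ is the set of contexts $c$ whose side trees all belong to $T$ and whose prefixes $c'$ all satisfy $\|\Pi'e_{c'}\|>\gamma$.

The set $T$ is closed under subtrees and $C$ is closed under prefixes. By (2), each has at most $m-1$ elements.

Call a node $v$ of a tree *light* if $t_v\notin T$. Every ancestor of a light node is light. An *exit* is a light node with no light child. Exits are pairwise incomparable, and every light node is an exit or an ancestor of one. Every exit $v$ satisfies $\|\Pi e_{t_v}\|\le\gamma$, because its proper subtrees belong to $T$.

By Proposition 3(i), the leading error term is one entry of $\Gamma$. We reduce it by subtracting a number that depends only on its column.

**Lemma 6.** *For every tree $\tau$ there is a number $\kappa(\tau)$ such that $|\kappa(\tau)|\le\mathfrak s/\sqrt2$ and $|\Gamma(c,\tau)-\kappa(\tau)|\le\mathfrak s/\sqrt2$ for all contexts $c$.*

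*Proof.* The column $\Gamma e_\tau$ has norm at most $\mathfrak s$, so at most one of its entries exceeds $\mathfrak s/\sqrt2$ in absolute value. If there is none, take $\kappa(\tau)=0$.

Otherwise call that entry $\zeta$, and take $\kappa(\tau)=\operatorname{sign}(\zeta)(|\zeta|-\mathfrak s/\sqrt2)$. The bounds on $|\kappa(\tau)|$ and $|\zeta-\kappa(\tau)|$ are immediate. Any other entry $\zeta'$ satisfies $|\zeta|+|\zeta'|\le\sqrt2\,\mathfrak s$. Hence $|\zeta'-\kappa(\tau)|\le|\zeta'|+|\zeta|-\mathfrak s/\sqrt2\le\mathfrak s/\sqrt2$. $\square$

**Proposition 7.** *There are WTA $B_0$ and $B$, with at most $k+m$ and $k+2m$ states respectively, that agree with $f$ on $T$ and satisfy*

$$f_{B_0}(t)=f^\Lambda(t),\qquad f_B(t)=f^X(t)+\kappa(t_{v_1})\qquad\text{for }t\notin T.$$

*Here $\Lambda$ is the set of light nodes of $t$, $X=\{v\in\Lambda:c_v\notin C\}$, and $v_1$ is the leftmost exit.*

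*Proof.* A state of $B$ is a tuple

$$(x,y,z,o,\eta)\in\ell^2(T)\times\operatorname{range}(\Pi)\times\mathbb R^C\times\mathbb R\times\mathbb R.$$

This space has dimension at most $k+2(m-1)+2$. Let $P_T$ be the coordinate projection onto $\ell^2(T)\subset\ell^2(\mathfrak T)$, and write $\bar x=\sum_{\tau\in T}x(\tau)$.

Given a symbol $g$ of arity $p\ge0$ and child states $(x_j,y_j,z_j,o_j,\eta_j)$, put

$$b=g(x_1,\dots,x_p),\qquad\tilde y=g(x_1+y_1,\dots,x_p+y_p)-P_Tb.$$

The new state is defined by

$$
\begin{aligned}
x&=P_Tb,\qquad y=\Pi\tilde y,\qquad o=o_1\cdots o_p,\\
z(c)&=\langle e_c,\Gamma\tilde y\rangle+\sum_{i=1}^p\sum_a z_i(c[a])\prod_{j\ne i}x_j(\tau_j),\\
\eta&=\sum_{\tau\notin T}\kappa(\tau)b(\tau)+\sum_{i=1}^p\eta_i\prod_{j<i}\bar x_j\prod_{j>i}o_j.
\end{aligned}
$$

The inner sum in $z(c)$ runs over the contexts $a=g(\tau_1,\dots,\tau_{i-1},*,\tau_{i+1},\dots,\tau_p)$ with $c[a]\in C$. Every expression is linear in the state of each child, so these are valid transitions.

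The output of $B$ is $\langle e_*,H(x+y)\rangle+z(*)+\eta$, where $z(*)$ is omitted if $C$ is empty. The automaton $B_0$ keeps only $(x,y)$ and the first term of the output.

By induction, a tree $t\in T$ has state $(e_t,0,0,1,0)$, so both automata are exact on $T$. For $t\notin T$, let $y_v$ and $\tilde y_v$ be the vectors of the partial truncation at $\Lambda$. Induction gives $x=0$, $y=y_{\rm root}$, $o=1$, and

$$z(c)=\sum_{v\in\Lambda:\ c[c_v]\in C}\langle e_{c[c_v]},\Gamma\tilde y_v\rangle,\qquad\eta=\kappa(t_{v_1}).$$

For $z$, the first term of the transition accounts for the root. The other terms account for the light nodes in the children, since $C$ is closed under prefixes and its side trees lie in $T$. For $\eta$, the first sum contributes only when the root is an exit. Otherwise the second sum copies the value of the leftmost light child.

This proves the formula for $B_0$. For $B$, consider a light node $v$ with $c_v\in C$. The side trees of $c_v$ contain no light node, and the contexts of all ancestors of $v$ belong to $C$. Consequently:

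$$\Lambda\setminus X\text{ is a path starting at the root, and every node of }X\text{ lies strictly below it.} \tag{7}$$

The path may be empty. Remove its projections from the top downwards. By (4), removing the projection at $v$ adds $\langle e_{c_v},\Gamma\tilde y_v\rangle$ to the value. Hence $f^X(t)=f^\Lambda(t)+z(*)$, which gives the formula for $B$. $\square$

### 4.2 Approximation Error

**Proof of Theorem 5.** By Proposition 7, we only need to consider a tree $t\notin T$. Let $E=\{v_1,\dots,v_\ell\}$ be its set of exits.

Part (a) follows from Corollary 4, because $\Lambda$ consists of $E$ and its ancestors.

For part (b) we have $\gamma\le1/2$. Let $X$ be as in Proposition 7. If $X$ is empty, the error is $|\kappa(t_{v_1})|\le\mathfrak s/\sqrt2$, so assume that it is not.

Let $q$ be the number of nodes on the path (7). Their contexts are distinct elements of $C$, so $q+1\le m$. By (7), $X$ is the set of light nodes of level at least $q$, and it contains every exit. We are therefore in the setting of Proposition 3.

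We claim that

$$\ell\gamma^\ell\le\gamma\qquad\text{and}\qquad\ell\gamma^\ell\mu\le2\gamma^2. \tag{8}$$

The first inequality follows from $\gamma\le1/2$, and so does the second when $\ell\ge2$. Suppose that $\ell=1$, and let $r$ be the light node at level $q$. The side trees of $c_r$ belong to $T$, since otherwise there would be a second exit. The proper prefixes of $c_r$ belong to $C$, but $c_r$ does not. Thus $\mu=\|\Pi'e_{c_r}\|\le\gamma$, which proves (8).

Proposition 3(i) and Lemma 6 give

$$|f(t)-f^{X_0}(t)-\kappa(t_{v_1})|\le\big(1/\sqrt2+2\gamma\big)\mathfrak s.$$

Next apply parts (ii) and (iii) of the proposition, using (8) and $\sqrt{(q+1)k/m^2}\le\gamma$:

$$
\begin{aligned}
|f^{X_0}(t)-f^{X_1}(t)|&\le1.35\,\gamma\,\mathfrak s,\\
|f^{X_1}(t)-f^{X_{m^2}}(t)|&\le2\gamma^2(\ln m+1.35)\,\mathfrak s,\\
|f^{X_{m^2}}(t)-f^X(t)|&\le\gamma^2(2\ln m+5.5)\,\mathfrak s.
\end{aligned}
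$$

Adding the four bounds, we obtain

$$|f(t)-f_B(t)|\le\big(1/\sqrt2+3.35\gamma+8.2\gamma^2+4\gamma^2\ln m\big)\mathfrak s.$$

Finally, $8.2\gamma^2\le4.1\gamma$. Since $\gamma\ln(1/\gamma)\le3/8$, we also have

$$4\gamma^2\ln m=4\gamma^2\ln k+8\gamma^2\ln(1/\gamma)\le4\gamma^2\ln k+3\gamma.$$

The factor multiplying $\mathfrak s$ is therefore at most $1/\sqrt2+11\gamma+4\gamma^2\ln k$. $\square$

### 4.3 Computing the Approximation

Although the construction uses infinite vectors, it can be carried out in the coordinates of the SVTA. We count exact arithmetic operations and comparisons. Iterative methods for computing the SVTA itself are given in [4, Sections 3–5].

**Proposition 8.** *Given an $n$-state SVTA for $f$ and its singular values, automata with the guarantees of Theorem 5 can be computed with a number of operations polynomial in the size $\sum_gn^{\operatorname{arity}(g)+1}$ of the SVTA.*

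*Proof.* If the allowed number of states is at least $n$, return the SVTA. Otherwise $m<n$. The leverage scores are

$$\|\Pi e_t\|^2=\sum_{i\le k}\frac{\omega(t)_i^2}{\mathfrak s_i},\qquad\|\Pi'e_c\|^2=\sum_{i\le k}\frac{\alpha(c)_i^2}{\mathfrak s_i}. \tag{9}$$

We enumerate $T$ by testing each tree $g(t_1,\dots,t_p)$ whose children have already been accepted. A tree is stored as its root symbol, pointers to its children, and its vector $\omega$. We enumerate $C$ in the same way, starting from $*$ and extending accepted contexts by elementary contexts with side trees in $T$. A symbol of arity $p$ gives at most $(p+1)m^p$ candidates in all.

We represent $y\in\operatorname{range}(\Pi)$ by $\Omega y$. Apart from $\kappa$, all weights of the new automata are then obtained from

$$\Omega g(y_1,\dots,y_p)=\mathcal A^g(\Omega y_1,\dots,\Omega y_p),\qquad\langle e_c,\Gamma y\rangle=\sum_{i>k}\alpha(c)_i(\Omega y)_i,$$

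and from $\langle e_*,Hy\rangle=\alpha(*)^\top\Omega y$.

It remains to compute $\kappa(\tau)$ for the rejected candidate trees $\tau$. Let $Q$ and $Q'$ be the orthogonal projections onto $(\ker H)^\perp$ and $(\ker H^\top)^\perp$. Their leverage scores are given by (9) with $n$ in place of $k$. Since $|\Gamma(c,\tau)|\le\mathfrak s\|Q'e_c\|$, Lemma 6 only requires us to inspect contexts with $\|Q'e_c\|^2>1/2$.

By (3), each $S_a$ preserves $\ker H$ and each $R_a$ preserves $\ker H^\top$. Substitution of a vector for one side tree of a fixed context is an isometry from $\ell^2(\mathfrak T)$ to $\ell^2(\mathfrak C)$. By the Hankel property, it maps $\ker H$ into $\ker H^\top$. None of these isometries can therefore increase the distance to the relevant kernel.

It follows that the trees with $\|Qe_t\|^2>1/2$ are closed under subtrees. It also follows that the contexts to be inspected are closed under prefixes and have their side trees in this set. Both sets have fewer than $2n$ elements, so the same enumeration finds them. Since $n\ge2$, all these counts are polynomial in the size of the SVTA. $\square$

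## 5 Optimality of the Constant

We now show that the constant in Theorem 5(b) cannot be lowered, even for strings and even with far more states. The proof is a packing argument in the tradition of Rabin's theorem on isolated cutpoints [14]. A similar use of nearby powers appears in Thom's construction of almost laws for unitary groups [16].

**Theorem 9.** *For all integers $k,M\ge1$ and every $0<\varepsilon<1$, there is a finitely supported function $f$, over a finite alphabet with arities at most one, such that $\mathfrak s_{k+1}>0$ and every WTA $B$ with at most $M$ states satisfies*

$$\|f-f_B\|_\infty\ge\frac{1-\varepsilon}{\sqrt2}\,\mathfrak s_{k+1}.$$

*Proof.* Let $\delta=\varepsilon/2$, and choose an integer $N>\max\{k,(1+2/\delta)^{M^2}\}$. The alphabet has two unary symbols $a$ and $b$. For each pair $1\le i<j\le N$, it also has a unary symbol $r_{ij}$ and a leaf $o_{ij}$. Writing trees as strings, define

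$$f(r_{ij}\,a^iba^j\,o_{ij})=1,\qquad f(r_{ij}\,a^jba^i\,o_{ij})=-1,$$

and let $f$ vanish elsewhere.

The nonzero part of $H$ splits into blocks with disjoint rows and columns. The row $*$ forms one block, of rank one and norm at least $\sqrt2$. Every other block corresponds to a pair $(i,j)$ and a positive drop. It has exactly two nonzero entries, equal to $\pm1$, and so has norm at most $\sqrt2$. The $\binom N2\ge k$ blocks of drop one have norm exactly $\sqrt2$. Hence $\mathfrak s_{k+1}=\sqrt2$, and we must show that the error is at least $1-\varepsilon$.

Let $h=f_B$. We may assume that $\|f-h\|_\infty\le1$, so $\|h\|_\infty\le2$. The columns $h_t=(h(c[t]))_c$ span a subspace $\mathcal X\subset\ell^\infty(\mathfrak C)$ of dimension at most $M$.

For a unary symbol $\sigma$, define $(A_\sigma x)(c)=x(c[\sigma(*)])$. This operator sends $h_t$ to $h_{\sigma(t)}$, so it preserves $\mathcal X$. It is a contraction in the supremum norm.

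Thus $A_a,A_a^2,\dots,A_a^N$ lie in the unit ball of a normed space of dimension at most $M^2$. By comparison of volumes, this ball contains at most $(1+2/\delta)^{M^2}$ points at pairwise distance greater than $\delta$. Hence $\|A_a^i-A_a^j\|\le\delta$ for some $i<j$, and

$$\|A_a^iA_bA_a^j-A_a^jA_bA_a^i\|\le2\delta.$$

Apply this difference to the column $h_{o_{ij}}$ and evaluate at the context $r_{ij}(*)$. We get

$$|h(r_{ij}a^iba^jo_{ij})-h(r_{ij}a^jba^io_{ij})|\le4\delta.$$

The values of $f$ on these two trees differ by $2$. On one of them, the error is therefore at least $1-2\delta=1-\varepsilon$. $\square$

Together, Theorems 5 and 9 show that, for every $k\ge1$,

$$\lim_{M\to\infty}\ \sup_f\ \inf_{B\text{ with at most }M\text{ states}}\frac{\|f-f_B\|_\infty}{\mathfrak s_{k+1}}=\frac1{\sqrt2}.$$

The supremum is over all finite ranked alphabets and all $f$ with a compact Hankel operator of rank greater than $k$.

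The alphabet in Theorem 9 grows with $M$. Over the fixed alphabet with one unary symbol $a$ and one leaf $o$, the constant is still at least $1/2$. To see this, let $f$ be the indicator of $a^No$, whose $N+1$ nonzero singular values all equal one. The same argument gives $\|A_a^N-A_a^{N+j-i}\|\le\delta$ for some $i<j$, and hence an error of at least $1/2-\delta$.

We close with an example showing that ordinary truncation cannot give Theorem 5, even if more singular values are kept. It uses the W tensor, whose large overlap with a product vector is well known [17].

**Example 10.** Let $M\ge k\ge7$ and $p=k-1$. Take a symbol $g$ of arity $p$, a unary symbol $h$, a leaf $o$, and leaves $a_i,b_i$ for $1\le i\le p$. Define the orthonormal vectors

$$\phi_i=\sqrt{1-1/p}\;e_{a_i}+p^{-1/2}e_{b_i},\qquad\psi_i=p^{-1/2}e_{a_i}-\sqrt{1-1/p}\;e_{b_i},$$

and let $f$ have the coefficient vector

$$\sum_{i=1}^pg(\phi_1,\dots,\phi_{i-1},\psi_i,\phi_{i+1},\dots,\phi_p)+2e_{h^M(o)}.$$

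The right singular vectors are $f/\|f\|_2$, the $\phi_i$, the $e_{h^j(o)}$ for $0\le j<M$, and the $\psi_i$. Their singular values are respectively $\sqrt{p+4}$, $\sqrt{p-1}$, $2$ and $1$. In particular, $\mathfrak s_{k+1}=2$.

Any truncation to at most $M$ states projects each $e_{a_i}$ into the span of the $\phi_j$. Since $Hg(\phi_{j_1},\dots,\phi_{j_p})=0$ for all choices of indices, the truncation assigns zero to $t=g(a_1,\dots,a_p)$. On the other hand,

$$f(t)=\sqrt p\,(1-1/p)^{(p-1)/2}\ge\sqrt{p/3}.$$

The error is thus at least $\sqrt{(k-1)/12}\;\mathfrak s_{k+1}$, however large $M$ is.

## 6 Conclusion

The single singular value $\mathfrak s_{k+1}$ controls the uniform approximation of a weighted tree language by automata with $O(k\log 2k)$ states, and the best constant attainable with a number of states depending only on $k$ approaches $1/\sqrt2$. The construction stores the trees and contexts of large leverage exactly and truncates everywhere else.

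Some questions remain open. For general trees, Theorem 5 uses more than $k$ states, and we do not know whether a suitable automaton with exactly $k$ states can achieve a logarithmic factor. We also do not know whether $O(k)$ states suffice for a constant factor. Finally, our guarantees are pointwise, and we make no claim about the $\ell^2$ error of the automata constructed here.
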